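# Optimal Single-task Bounds on Generalization Errors and Learning Curves of Multi-task Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the error of multi-task Gaussian process (GP) regression is determined by single-task errors. For any number of tasks and any task correlations, we find the best possible lower bound on the posterior variance that is monotone in given single-task variances. For two tasks it improves Chai's bound by an unbounded factor, and on nested designs it is within a factor 7 of the truth. When arbitrary locations are divided at random among the tasks, we bound the average posterior variance on both sides by mixtures of single-task variances that differ only in their noise. The ratio of these bounds is controlled by the signal-to-noise ratio alone. We deduce two-sided bounds on the optimal error and improve both of Chai's theoretical bounds on the learning curve. All bounds hold at finite sample size.

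## 1 Introduction

Chai [1] analyzed the multi-task GP of [2] with a primary task $T$ and a secondary task $S$ of correlation $\rho$. His central inequality [1, Proposition 5a] concerns the posterior variance of the primary task:

$$\sigma_T^2(\rho)\geq\rho^2\sigma_T^2(1)+(1-\rho^2)\sigma_T^2(0).\tag{1}$$

Both terms on the right are single-task variances. He also gave an upper bound through an equivalent noise that grows linearly with the number of secondary observations, and two spectral bounds on the learning curve. His thesis [3] develops this mainly two-task analysis further.

Ashton and Sollich [4] derived a non-rigorous approximation for any number of tasks. It indicates that (1) can be very loose, and that a bound linear in $\rho^2$ fails beyond two tasks. Chen, Fan and Wang [5] bound the gain from a second output in terms of residual cross-covariances. For a single task with i.i.d. locations, there are spectral bounds [6, 7], a limit theorem [8], and estimates that are tight up to a signal-to-noise factor [9]. Random subsampling has been related to regularization asymptotically [10], and the bias it causes in matrix inverses is analyzed in [11].

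We first find *all* inequalities of the form (1), for any number of tasks and allowing the single-task GPs to have altered noise levels (Theorem 3). For two tasks we give an upper bound that matches the resulting lower bound (Proposition 4). We then treat arbitrary locations divided at random among any number of tasks. Here the equivalent noise stays bounded as the sample grows (Theorem 5), and the lower bound has a relative error of the order of the largest leverage (Proposition 6). Sections 4 and 5 turn to optimal errors and learning curves. They include a converse to the averaged form of (1) that holds even without noise.

## 2 Preliminaries and problem statement

### 2.1 Multi-task GP regression model and setup

The functions $f_1,\dots,f_M$ are jointly Gaussian with mean zero and

$$\mathbb E f_m(x)f_{m'}(x')=D_{mm'}\,k(x,x'),$$

where $D$ is a correlation matrix, possibly singular. Task $m$ is observed at a list $X_m$ of $n_m$ locations, with independent Gaussian noise of variance $\sigma^2>0$. Locations may repeat. Let $X$ be the pooled list, $n=\sum_m n_m$, $\pi_m=n_m/n$ and $\Pi=\operatorname{diag}(\pi)$. One task $T$ is primary, and $\sigma_T^2$ is its posterior variance at a test location $x_*$. For two tasks we write $\rho=D_{TS}$ and $\delta=1-\rho^2$.

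Let $g$ be a zero-mean GP with covariance $k$, and let $\|\cdot\|$ denote the $L^2$ norm of a random variable. The single-task posterior variance at $x_*$ under noise covariance $N$ is

$$v(X,N)=\min_\alpha\ \|g(x_*)-\alpha^{\mathsf T}g(X)\|^2+\alpha^{\mathsf T}N\alpha.\tag{2}$$

We write $v(X,s)$ when $N=sI$. By (2), $v$ is nondecreasing in $N$, and

$$v(X,tN)\leq t\,v(X,N)\qquad(t\geq1).\tag{3}$$

A *noise profile* is a vector $\tau\in(0,\infty]^M$. We write $v_\tau$ for the single-task variance when each $X_m$ is observed with noise variance $\tau_m$. The value $\tau_m=\infty$ discards $X_m$, and $0\cdot\infty=0$.

**Problem statement.** We seek the sharpest bounds on $\sigma_T^2$, and on its averages, in terms of single-task quantities.

### 2.2 Generalization errors, learning curves and optimal errors

The generalization error is $\epsilon_T=\int\sigma_T^2\,p(x_*)\,dx_*$ for an input density $p$. With the $n_m$ fixed, the learning curve $\epsilon_T^{\rm avg}$ is its mean over i.i.d. locations from $p$. The optimal error $\epsilon_T^{\rm opt}$ is its infimum over locations. The single-task counterparts, for $j$ observations with noise variance $s$, are $\epsilon_1^{\rm avg}(s,j)$ and $\epsilon_1^{\rm opt}(s,j)$.

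Whenever $p$ appears, we assume that the processes are jointly measurable and that $\int k(x,x)p(x)\,dx<\infty$. Each pointwise bound below gives a bound on $\epsilon_T$ by integration.

### 2.3 Eigen-analysis

Let $O$ be an orthogonal matrix that diagonalizes $D^{1/2}\Pi D^{1/2}$, and put $W=D^{1/2}O$. Then

$$D=WW^{\mathsf T},\qquad W^{\mathsf T}\Pi W=\operatorname{diag}(d_1,\dots,d_M),\qquad w_a:=W_{Ta}^2.\tag{4}$$

Both $(d_a)$ and $(w_a)$ are probability vectors. We may write $f_m=\sum_aW_{ma}g_a$ with independent copies $g_a$ of $g$. This decomposition appears in the large-sample analysis of [4]. For two tasks,

$$d_1+d_2=1,\qquad d_1d_2=\delta\pi_T\pi_S,\qquad w_1d_1+w_2d_2=(D\Pi D)_{TT}=\pi_T+\rho^2\pi_S.\tag{5}$$

In the comparisons with spectral bounds, $\kappa_i$ and $\phi_i$ are the Mercer eigenvalues and eigenfunctions of $k$ under $p$.

## 3 Generalization error

### 3.1 Lower bounds for any number of tasks

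Fix $D$, $\sigma^2$ and noise profiles $\tau^1,\dots,\tau^J$. Call $\mu\in[0,\infty)^J$ *admissible* if there are vectors $l_1,\dots,l_J\in\mathbb R^M$ with

$$\mu_j=l_{jT}^2,\qquad\sum_jl_jl_j^{\mathsf T}\preceq D,\qquad\sum_j\tau^j_m\,l_{jm}^2\leq\sigma^2\quad\text{for every }m.\tag{6}$$

Thus the task covariance and the noise are both shared out among $J$ single-task problems.

**Proposition 1.** *If $\mu$ is admissible, then for every $k$, $X_1,\dots,X_M$ and $x_*$,*

$$\sigma_T^2\geq\sum_j\mu_jv_{\tau^j}.\tag{7}$$

*Proof.* Write the posterior mean as $\sum_m\alpha_m^{\mathsf T}y_m$. Let $G$ be the covariance matrix of the variables $\zeta_m=\mathbb 1[m=T]\,g(x_*)-\alpha_m^{\mathsf T}g(X_m)$. By (6),

$$\sigma_T^2=\operatorname{tr}(DG)+\sigma^2\sum_m|\alpha_m|^2\geq\sum_j\Big[\Big\|\sum_ml_{jm}\zeta_m\Big\|^2+\sum_m\tau_m^jl_{jm}^2|\alpha_m|^2\Big].$$

The $j$th bracket is the mean squared error of predicting $l_{jT}g(x_*)$ with weights $l_{jm}\alpha_m$ under profile $\tau^j$. It is therefore at least $l_{jT}^2v_{\tau^j}$. □

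**Corollary 2.** *(a) Let $\rho_T^2$ be the squared multiple correlation, under $D$, of task $T$ with the other tasks. Then*

$$\sigma_T^2\geq\rho_T^2\,v(X,\sigma^2)+(1-\rho_T^2)\,v(X_T,\sigma^2).$$

*(b) For two tasks with $0<\rho^2<1$ and any $\theta\in(0,1)$, with profiles ordered as $(\tau_T,\tau_S)$,*

$$\sigma_T^2\geq B_\theta:=\rho^2\,v_{(\theta\sigma^2/\rho^2,\ \sigma^2)}+\delta\,v\big(X_T,(1-\theta)\sigma^2/\delta\big).$$

*Proof.* (a) Let $z\sim\mathcal N(0,D)$ and let $\hat z$ be the conditional mean of $z_T$ given the other coordinates, so that $\|\hat z\|=\rho_T$. Take $l_1=\operatorname{Cov}(z,\hat z)/\rho_T$, or $l_1=0$ if $\rho_T=0$. Take $l_2=(1-\rho_T^2)^{1/2}e_T$. Bessel's inequality for the orthogonal variables $\hat z$ and $z_T-\hat z$ gives $l_1l_1^{\mathsf T}+l_2l_2^{\mathsf T}\preceq D$. The diagonal of this inequality gives the noise constraint.

(b) Take $l_1=(\rho,1)$ and $l_2=(\sqrt\delta,0)$. □

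Part (a) shows that (1) does extend to many tasks. For $M$ tasks with common correlation $\rho>0$, we have $\rho_T^2\to\rho$ as $M\to\infty$, which is consistent with the objection in [4]. Part (b) contains (1) as the case $\theta=\rho^2$.

### 3.2 Optimality of the lower bounds

An *instance* consists of a covariance function on any input set, training lists and a test location. For $b\in[0,\infty)^J$ define

$$B(b)=\max\{\mu^{\mathsf T}b:\mu\text{ admissible}\}.$$

This is the value of a semidefinite program whose size does not depend on $n$. Indeed, $l_jl_j^{\mathsf T}$ in (6) may be replaced by any $P_j\succeq0$, because $l_j=P_je_T/\sqrt{(P_j)_{TT}}$ satisfies $l_jl_j^{\mathsf T}\preceq P_j$ (take $l_j=0$ if $(P_j)_{TT}=0$).

**Theorem 3.** *(a) For $\mu\in[0,\infty)^J$, inequality (7) holds for all instances if and only if $\mu$ is admissible.*

*(b) For every $b\in[0,\infty)^J$,*

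$$\inf\{\sigma_T^2:\text{instances with }v_{\tau^j}\geq b_j\text{ for all }j\}=B(b).$$

*Consequently, if $\Psi$ is nondecreasing in each argument and $\sigma_T^2\geq\Psi(v_{\tau^1},\dots,v_{\tau^J})$ for all instances, then $\Psi\leq B$.*

The proof turns a separating hyperplane into a worst-case Gram matrix, in the spirit of performance estimation in optimization [12].

*Proof.* (a) Sufficiency is Proposition 1. For necessity, extend $D$ to a matrix $\tilde D$ indexed by $\{0,1,\dots,M\}$, where index $0$ duplicates $T$. Define

$$\mathcal A_j=\{l\in\mathbb R^{M+1}:l_0=\sqrt{\mu_j},\ \ l_m=0\text{ whenever }\tau_m^j=\infty\}.$$

Let $\mathcal C$ be the set of pairs $(P,s)$, with $P$ symmetric and $s\in\mathbb R^M$, for which some $l_j\in\mathcal A_j$ satisfy

$$P\succeq\sum_jl_jl_j^{\mathsf T},\qquad s_m\geq\sum_j\tau_m^jl_{jm}^2\quad(1\leq m\leq M).$$

The set $\mathcal C$ is convex because $l\mapsto ll^{\mathsf T}$ is convex in the semidefinite order. It is closed because $\sum_j|l_j|^2\leq\operatorname{tr}P$.

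Suppose that $(\tilde D,\sigma^2\mathbf 1)\notin\mathcal C$. Strict separation gives a symmetric matrix $Q$ and a vector $\lambda$. Since $\mathcal C$ is closed upwards, $Q\succeq0$ and $\lambda\geq0$, and the separation reads

$$\operatorname{tr}(Q\tilde D)+\sigma^2\sum_m\lambda_m<\sum_j\inf_{l\in\mathcal A_j}\Big[l^{\mathsf T}Ql+\sum_m\lambda_m\tau_m^jl_m^2\Big].\tag{8}$$

A small increase of $\lambda$ preserves (8), so we may assume that all $\lambda_m>0$.

Let $(\zeta_0,\dots,\zeta_M)\sim\mathcal N(0,Q)$. Define an instance on $M+1$ locations by

$$g(x_*)=\zeta_0,\qquad g(x_m)=-\zeta_m/\sqrt{\lambda_m},\qquad X_m=(x_m).$$

The left side of (8) is the multi-task error of the predictor $\sum_m\sqrt{\lambda_m}\,y_m$, so it is at least $\sigma_T^2$. The bracket on the right is the single-task error of predicting $\sqrt{\mu_j}\,g(x_*)$ with weights $l_m\sqrt{\lambda_m}$. Its infimum is $\mu_jv_{\tau^j}$. Hence this instance violates (7).

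If (7) always holds, we therefore have $(\tilde D,\sigma^2\mathbf 1)\in\mathcal C$. As $\tilde D(e_0-e_T)=0$, the corresponding vectors satisfy $l_{jT}=l_{j0}=\sqrt{\mu_j}$. Deleting coordinate $0$ gives (6).

(b) Proposition 1 shows that the infimum is at least $B(b)$. For the converse, let $\mathcal K$ consist of the pairs $(b',s)\in\mathbb R^J\times\mathbb R$ for which some instance has $\sigma_T^2\leq s$ and $v_{\tau^j}\geq b'_j$ for all $j$.

We claim that $\mathcal K$ is a convex cone. By duplicating $x_*$, we may assume that it is not a training location. Multiplying $g(x_*)$ by $t$ then multiplies all the variances by $t^2$. Given two instances, take their processes to be independent, unite their training lists task by task, and let the new test variable be the sum of the two old ones. All the variances then add, which proves the claim. The instance with no data and unit prior variance gives $(\mathbf 1,1)\in\mathcal K$.

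Suppose that $(b,B(b))$ is outside the closure of $\mathcal K$. Then some $(\mu,t)$ satisfies $\mu^{\mathsf T}b'\leq ts$ on $\mathcal K$ and $\mu^{\mathsf T}b>tB(b)$. The points $(-e_j,0)$ and $(\mathbf 1,1)$ of $\mathcal K$ give $\mu\geq0$ and $t\geq\sum_j\mu_j$, and hence $t>0$. So $\mu/t$ satisfies (7) for all instances and is admissible by (a). This contradicts the definition of $B(b)$.

For each $\eta>0$, some point of $\mathcal K$ is thus within $\eta$ of $(b,B(b))$ in every coordinate. Adding $\eta(\mathbf 1,1)$ gives an instance with $v_{\tau^j}\geq b_j$ for all $j$ and $\sigma_T^2\leq B(b)+2\eta$. For this instance, $\Psi(b)\leq\Psi(v_{\tau^1},\dots,v_{\tau^J})\leq B(b)+2\eta$. □

### 3.3 A matching upper bound for two tasks

Let $0<\rho^2<1$. Let $k_S$ be the single-task posterior covariance after observing $X_S$, and let $\gamma\sigma^2$ be the largest eigenvalue of $k_S(X_T,X_T)$, with $\gamma=0$ if $X_T$ is empty. Put

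$$V_T=\delta\,v(X_T,\sigma^2/\delta),\qquad V_S=\rho^2v(X_S,\sigma^2),\qquad V=\rho^2v(X,\sigma^2).$$

**Proposition 4.** *For every instance,*

$$\max(V_T,V)\leq\sup_\theta B_\theta\leq\sigma_T^2\leq V_T+\big(\sqrt{V_S}+\sqrt{\gamma V_T}\big)^2\leq(3+4\gamma)\max(V_T,V).$$

*If $X_T\subseteq X_S$, counting multiplicities, then $\gamma\leq1$, and so $\sigma_T^2\leq7\sup_\theta B_\theta$.*

*Proof.* By (3), $B_\theta\geq(1-\theta)V_T$. Also $B_{\rho^2}\geq V$. With Corollary 2b, this gives the first two inequalities.

Let $g_S$ be a zero-mean GP with covariance $k_S$, and put $E(\alpha)=\|g_S(x_*)-\alpha^{\mathsf T}g_S(X_T)\|$. By the triangle inequality,

$$\big|E(\alpha)-v(X_S,\sigma^2)^{1/2}\big|\leq\sqrt\gamma\,\sigma|\alpha|.\tag{9}$$

Given the secondary data, $f_T$ has covariance $\delta k+\rho^2k_S$. Therefore

$$\sigma_T^2=\min_\alpha\ \big[\delta\|g(x_*)-\alpha^{\mathsf T}g(X_T)\|^2+\sigma^2|\alpha|^2\big]+\rho^2E(\alpha)^2.$$

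Choose $\alpha$ to minimize the bracket. The bracket then equals $V_T$, so $\sigma^2|\alpha|^2\leq V_T$, and (9) gives the third inequality.

Next, $v(X,\sigma^2)=\min_\alpha[E(\alpha)^2+\sigma^2|\alpha|^2]$. Hence (9) and the Cauchy–Schwarz inequality give $V_S\leq(1+\gamma)V$. The fourth inequality follows from $(\sqrt{1+\gamma}+\sqrt\gamma)^2\leq2+4\gamma$.

Finally, if $X_T\subseteq X_S$, the matching observations in $X_S$ predict $\alpha^{\mathsf T}g(X_T)$ with error $\sigma^2|\alpha|^2$. Thus $\gamma\leq1$. □

For noise-free nested designs, an exact decomposition is known from recursive co-kriging [13]. With noise, (1) is not tight up to any universal constant, even on nested designs. Take $k\equiv1$, put $t=n_T/\sigma^2$ and let $n_S\to\infty$. Then

$$\sigma_T^2\to\frac{\delta}{1+\delta t}=V_T,\qquad\text{while the right side of (1) tends to }\frac{\delta}{1+t}.\tag{10}$$

As $t$ grows, the ratio tends to $1/(1-\rho^2)$.

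### 3.4 Two-sided bounds via equivalent noise under random allocation

We return to $M$ tasks. Fix any locations $X=(x_1,\dots,x_n)$ with $n\geq2$. Assign $x_i$ to task $m_i$, uniformly among the assignments with counts $n_1,\dots,n_M$. Let $\bar\sigma_T^2$ be the mean of $\sigma_T^2$ over this allocation. Define

$$K=k(X,X),\qquad\nu=\max_iK_{ii}/\sigma^2,\qquad R=\frac{n\operatorname{diag}K-K}{n-1}.$$

With $d_a$ and $w_a$ from (4), put

$$L=\sum_aw_a\,v\Big(X,\frac{\sigma^2}{d_a}\Big),\qquad U=\sum_aw_a\,v\Big(X,\frac{\sigma^2I+(1-d_a)R}{d_a}\Big).$$

When $d_a=0$, the variance is read as $k(x_*,x_*)$.

**Theorem 5.** *For all $D$, $k$, $X$ and $x_*$:*

*(a) $L\leq\bar\sigma_T^2\leq U\leq(1+2\nu)L$.*

*(b) $U$ is the least average squared error of a predictor $\sum_ic_{m_ii}\,y_i$ with a fixed array $c\in\mathbb R^{M\times n}$. If $K$ is diagonal, then $\bar\sigma_T^2=U$.*

*Proof.* Let $\xi_{mi}=\mathbb 1[m_i=m]$ and $H=(nI-\mathbf 1\mathbf 1^{\mathsf T})/(n-1)$. Counting assignments gives

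$$\mathbb E\xi_{mi}=\pi_m,\qquad\operatorname{Cov}(\xi_{mi},\xi_{m'j})=(\Pi-\pi\pi^{\mathsf T})_{mm'}H_{ij}.\tag{11}$$

With $\circ$ denoting the entrywise product, $H\circ K=R$ and $(\Pi-\pi\pi^{\mathsf T})\circ D=\Pi-\Pi D\Pi$. The Schur product theorem and the definition of $R$ give $0\preceq R\preceq2\nu\sigma^2I$. So $U\leq(1+2\nu)L$ by (3).

Write $c_i$ for the $i$th column of $c$, and $f=(f_1,\dots,f_M)^{\mathsf T}$. By (11), the predictor in (b) has average squared error

$$\mathcal Q_R(c)=\Big\|f_T(x_*)-\sum_ic_i^{\mathsf T}\Pi f(x_i)\Big\|^2+\sigma^2\sum_ic_i^{\mathsf T}\Pi c_i+\sum_{i,j}R_{ij}\,c_i^{\mathsf T}(\Pi-\Pi D\Pi)c_j.\tag{12}$$

To minimize this, put $\beta_{ai}=(W^{\mathsf T}\Pi c_i)_a$, which vanishes if $d_a=0$. The vectors $\Pi^{1/2}We_a/\sqrt{d_a}$ with $d_a>0$ are orthonormal. Along them, $\Pi^{1/2}c_i$ has coordinates $\beta_{ai}/\sqrt{d_a}$. Call its remaining component $c_i^\perp$. With $\beta_a=(\beta_{ai})_i$, (12) becomes

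$$\sum_a\|W_{Ta}g_a(x_*)-\beta_a^{\mathsf T}g_a(X)\|^2+\sum_{a:d_a>0}\beta_a^{\mathsf T}\frac{\sigma^2I+(1-d_a)R}{d_a}\beta_a+\sum_{i,j}(\sigma^2I+R)_{ij}\,c_i^\perp\cdot c_j^\perp.$$

The last sum is nonnegative. Every choice of the $\beta_a$ with $d_a>0$ is realized with $c_i^\perp=0$, by taking $c_i=\sum_{a:d_a>0}\beta_{ai}We_a/d_a$. By (2), $\min\mathcal Q_R=U$, and so $\bar\sigma_T^2\leq U$. The same computation with $R$ replaced by $0$ gives $\min\mathcal Q_0=L$.

For the lower bound, write the posterior mean as $\sum_i\alpha_i(\xi)y_i$. Put $c_{mi}=\mathbb E[\alpha_i\mid m_i=m]$, or $c_{mi}=0$ if $\pi_m=0$. For fixed $f$, the mean of $\sum_i\alpha_if_{m_i}(x_i)$ over allocations is $\sum_ic_i^{\mathsf T}\Pi f(x_i)$. Also $\mathbb E\alpha_i^2\geq c_i^{\mathsf T}\Pi c_i$. Jensen's inequality now gives $\bar\sigma_T^2\geq\mathcal Q_0(c)\geq L$.

If $K$ is diagonal, then $\alpha_i=D_{Tm_i}k(x_*,x_i)/(K_{ii}+\sigma^2)$. The posterior mean then has the form in (b), so $\bar\sigma_T^2=U$. □

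Intuitively, the latent function $g_a$ is seen at every location with a share $d_a$ of the precision. Not seeing every task everywhere costs at most an additional noise of the order of the prior variance. By comparison, the equivalent noise in [1, Proposition 7] involves the largest eigenvalue of $k(X_S,X_S)$, which is typically of order $n_S$.

The linear dependence on $\nu$ is necessary. For two independent tasks with $\pi_T=1/2$, $K=\nu\sigma^2I$ and $x_*=x_1$, we have $L=K_{11}/(1+\nu/2)$ and $\bar\sigma_T^2\geq K_{11}/2$. Hence $\bar\sigma_T^2/L\geq\nu/4$.

### 3.5 Relative error of the lower bound

Let $h$ be the largest diagonal entry of $K(K+\sigma^2I)^{-1}$, that is, the largest leverage. Equivalently, $h\sigma^2$ is the largest value of $v(X,\sigma^2)$ over test locations in $X$.

**Proposition 6.** *Let $M\geq2$, $n_{\min}=\min_mn_m\geq2$ and $\pi_{\min}=n_{\min}/n$. For all $x_*$,*

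$$L\leq\bar\sigma_T^2\leq\Big(1+\frac{2}{n_{\min}^2}+\frac{48(1+2\nu)h}{\pi_{\min}}\Big)L.$$

The proof uses cross-fitted inverse probability weighting, a standard device in causal inference [14].

*Proof.* Put $n_{m1}=\lfloor n_m/2\rfloor$, $n_{m2}=\lceil n_m/2\rceil$ and $N_r=\sum_mn_{mr}\geq2$. Generate the allocation in two stages. First split $\{1,\dots,n\}$ uniformly into folds $I_1,I_2$ of sizes $N_1,N_2$. Then allocate each $I_r$ uniformly and independently, with counts $n_{mr}$.

Write $\pi_{mr}=n_{mr}/N_r$, $s_r=N_r/n$ and $q_{mr}=n_{mr}/n_m$. Every $q_{mr}$ lies in $[1/3,2/3]$, and every $q_{m1}$ lies in $[1/2-1/(2n_{\min}),\,1/2]$. Since $s_r$ is a weighted mean of the $q_{mr}$,

$$\frac{\pi_m}{\pi_{mr}}=\frac{s_r}{q_{mr}}\leq2,\qquad\sum_r\frac{s_r^2}{q_{mr}}=1+\frac{(s_1-q_{m1})^2}{q_{m1}q_{m2}}\leq1+\frac2{n_{\min}^2}.\tag{13}$$

Let $\hat f_{mr}$ be the single-task posterior mean of $f_m$ from its observations outside $I_r$. Their locations form a uniform random subset of $X$ with proportion $\pi'\geq\pi_m/3$. Apply Theorem 5 at the test location $x_i$, to two independent tasks with proportions $\pi'$ and $1-\pi'$. With (3), this gives

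$$\mathbb E(f_m-\hat f_{mr})^2(x_i)\leq3(1+2\nu)h\sigma^2/\pi_{\min}.\tag{14}$$

Let $c$ minimize $\mathcal Q_0$, and put

$$u_{mi}=\pi_mc_{mi},\qquad A=\sum_{m,i}u_{mi}f_m(x_i)-f_T(x_*),\qquad C=\sigma^2\sum_{m,i}u_{mi}^2/\pi_m.$$

Then $L=\|A\|^2+C$. Consider the predictor

$$\sum_r\sum_{i\in I_r}\sum_mu_{mi}\Big[\hat f_{mr}(x_i)+\frac{\xi_{mi}}{\pi_{mr}}\big(y_i-\hat f_{mr}(x_i)\big)\Big].$$

If $\omega_i$ is the noise in $y_i$, its error is $A+Z_1+Z_2+\Delta_1+\Delta_2$, where

$$Z_r=\sum_{i\in I_r,\,m}\frac{u_{mi}\xi_{mi}}{\pi_{mr}}\omega_i,\qquad\Delta_r=\sum_{i\in I_r,\,m}u_{mi}\Big(\frac{\xi_{mi}}{\pi_{mr}}-1\Big)(f_m-\hat f_{mr})(x_i).$$

Let $\mathcal F_r$ be generated by $f$, the folds, and the labels and noise outside $I_r$. It determines $A$ and $Z_{3-r}$, and $\mathbb E[\Delta_r\mid\mathcal F_r]=0$. Given $\mathcal F_r$ and the labels in $I_r$, the variable $\Delta_r$ is also determined, while $Z_r$ has mean zero. So all pairs of the five terms are orthogonal, except possibly $\Delta_1$ and $\Delta_2$.

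By (13),

$$\|Z_1\|^2+\|Z_2\|^2=\sigma^2\sum_{m,i}\frac{u_{mi}^2}{\pi_m}\sum_r\frac{s_r^2}{q_{mr}}\leq\Big(1+\frac2{n_{\min}^2}\Big)C.$$

Within $I_r$, the covariance matrix (11) is at most $2\operatorname{diag}(\pi_{mr})\otimes I$. Condition on $\mathcal F_r$, extend the resulting nonnegative sum to all $i$, and use (13) and (14):

$$\|\Delta_r\|^2\leq2\sum_{m,i}\frac{u_{mi}^2}{\pi_{mr}}\,\mathbb E(f_m-\hat f_{mr})^2(x_i)\leq\frac{12(1+2\nu)h}{\pi_{\min}}\,C.$$

Thus $\|\Delta_1+\Delta_2\|^2\leq48(1+2\nu)hC/\pi_{\min}$. The folds and labels are independent of $f$ and the noise, so the predictor's mean squared error is at least $\bar\sigma_T^2$. Adding the estimates proves the result. □

Suppose that $k$ is continuous on a cube and the designs become dense in it. Averaging the observations in small balls shows that $h\to0$. If $\pi_{\min}$ stays bounded away from zero, the relative error of $L$ therefore tends to zero uniformly in $x_*$ and $D$, however irregular the locations are.

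The order $h$ cannot be improved. Take two independent tasks with $n_T=n_S=b\geq2$. Let $X$ contain $b$ copies each of two uncorrelated locations of prior variance $\sigma^2$, one of them $x_*$. Then $h=1/(1+b)$ and $\sigma_T^2=\sigma^2/Y$, where $Y-1$ is hypergeometric. We have $\bar Y:=\mathbb EY=1+b/2$, $\operatorname{Var}Y\geq b/8$, $Y\leq1+b$ and $L=\sigma^2/\bar Y$. Hence

$$\bar\sigma_T^2/L=1+\mathbb E\big[(Y-\bar Y)^2/(\bar YY)\big]\geq1+h/8.$$

## 4 Optimal error with training data for both tasks

Proposition 9 of [1] treats $n_T=0$ in one dimension. The next result allows primary data and any covariance function.

**Proposition 7.** *For two tasks with $0<\rho^2<1$ and $n_S\geq n_T$, let*

$$\mathcal E(j)=\delta\,\epsilon_1^{\rm opt}(\sigma^2/\delta,n_T)+\rho^2\epsilon_1^{\rm opt}(\sigma^2,j).$$

*Then $\tfrac12\mathcal E(n_S+n_T)\leq\epsilon_T^{\rm opt}\leq3\,\mathcal E(n_S-n_T)$.*

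*Proof.* For the lower bound, integrate $\sigma_T^2\geq(V_T+V)/2$. For the upper bound, choose $X_T$ to approach $\epsilon_1^{\rm opt}(\sigma^2/\delta,n_T)$, and choose $X'$ to approach $\epsilon_1^{\rm opt}(\sigma^2,n_S-n_T)$. Let $X_S$ be their concatenation. Then $\gamma\leq1$, and Proposition 4 gives

$$\sigma_T^2\leq3V_T+2V_S\leq3V_T+2\rho^2v(X',\sigma^2).$$

Integrating over $x_*$ completes the proof. □

For $n_S\geq2n_T$, this determines the optimal error up to universal factors in the error and the sample size.

## 5 Theoretical bounds on learning curve

Drawing $n\geq2$ i.i.d. locations and then allocating them uniformly produces i.i.d. samples for all tasks. Hence $\epsilon_T^{\rm avg}=\langle\bar\sigma_T^2\rangle$, where $\langle\cdot\rangle$ averages over $X$ and $x_*$.

### 5.1 Lower bound

Opper and Vivarelli [6] proved that $\epsilon_1^{\rm avg}(s,n)\geq\sum_i\kappa_i/(1+n\kappa_i/s)$. With $t_i=n\kappa_i/\sigma^2$, the two-task bound of [1, Proposition 11] is

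$$\mathrm{OV}_\rho=\sum_i\kappa_i\Big[\frac{\rho^2}{1+t_i}+\frac{\delta}{1+\pi_Tt_i}\Big].$$

**Corollary 8.** *For any number of tasks, $\epsilon_T^{\rm avg}\geq\langle L\rangle=\sum_aw_a\,\epsilon_1^{\rm avg}(\sigma^2/d_a,n)$. For two tasks,*

$$\langle L\rangle\geq\mathrm{OV}_\rho+\sum_i\frac{\rho^2\delta\,\pi_T\pi_S^2\,\kappa_it_i^3}{(1+t_i)(1+\pi_Tt_i)(1+t_i+\delta\pi_T\pi_St_i^2)}.$$

*Proof.* The first claim is the average of the lower bound in Theorem 5. By [6], $\langle L\rangle\geq\sum_i\kappa_i\sum_aw_a/(1+d_at_i)$. By (5),

$$\sum_a\frac{w_a}{1+d_at}=\frac{1+\delta\pi_St}{1+t+\delta\pi_T\pi_St^2}.$$

Subtracting $\rho^2/(1+t)+\delta/(1+\pi_Tt)$ gives the stated remainder. □

The improvement is strict when $0<\rho^2<1$, $0<\pi_S<1$ and some $\kappa_i>0$. The spectral sum in the proof is the large-sample form of the approximation in [4].

### 5.2 Upper bound using equivalent noise

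For two tasks with $\rho\neq0$, put $\tilde y_j=y_j$ on task $T$ and $\tilde y_j=y_j/\rho$ on task $S$. Let $Y_i=\sum_j\phi_i(x_j)\tilde y_j$. The bound of [1, Proposition 13], which builds on [7], is

$$\mathrm{FWO}_\rho=\sum_i\kappa_i-\sum_in^2\kappa_i^2/\mathbb EY_i^2.$$

Here $\mathbb EY_i^2$ equals $nc_i$ in the notation of [1].

**Corollary 9.** *Let $\bar k=\frac n{n-1}\sup_xk(x,x)$. For any number of tasks, $\epsilon_T^{\rm avg}\leq\langle U\rangle$. If $\bar k<\infty$, then*

$$\langle U\rangle\leq\sum_aw_a\,\epsilon_1^{\rm avg}\Big(\frac{\sigma^2+(1-d_a)\bar k}{d_a},n\Big)\leq\Big(1+\frac{\bar k}{\sigma^2}\Big)\langle L\rangle.$$

*For two tasks with $\rho\neq0$, $\langle U\rangle\leq\mathrm{FWO}_\rho$.*

*Proof.* The first claims follow from Theorem 5, $R\preceq\bar kI$ and (3). For the last, consider the predictor

$$\sum_{i\leq q}\frac{n\kappa_i}{\mathbb EY_i^2}\,Y_i\,\phi_i(x_*).$$

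The coefficient $\int f_T\phi_i\,p$ has variance $\kappa_i$ and covariance $n\kappa_i$ with $Y_i$. So the predictor's average generalization error is $\sum_i\kappa_i-\sum_{i\leq q}n^2\kappa_i^2/\mathbb EY_i^2$. Its weight on $y_j$ depends only on $x_*$, $x_j$ and $m_j$. By Theorem 5b this error is at least $\langle U\rangle$. Now let $q\to\infty$. □

### 5.3 Upper bound at every noise level

The bounds in Corollary 9 can be far apart when the noise is small. For two tasks, averaging (1) gives

$$\epsilon_T^{\rm avg}\geq\rho^2\epsilon_1^{\rm avg}(\sigma^2,n)+\delta\,\epsilon_1^{\rm avg}(\sigma^2,n_T).$$

The following converse needs neither positive noise nor a bounded covariance function.

**Proposition 10.** *For two tasks with $n_S\geq n_T$ and any $\sigma^2\geq0$,*

$$\epsilon_T^{\rm avg}\leq2\rho^2\epsilon_1^{\rm avg}(\sigma^2,n_S)+3\delta\,\epsilon_1^{\rm avg}\big(\sigma^2,\lfloor\delta n_T\rfloor\big).$$

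The proof averages a predictor over subsamples, as in subagging [15]. It uses Hoeffding's variance bound [16]: if a symmetric square-integrable function $\psi$ of $j$ arguments is averaged over all $j$-subsets of $N\geq j$ i.i.d. variables, the average has variance at most $(j/N)\operatorname{Var}\psi$.

*Proof.* Fix $x_*$ and put $j=\lfloor\delta n_T\rfloor$. Write $f_T=\rho f_S+\sqrt\delta\,g$ with $g$ independent of $f_S$. Let $\bar v_N$ be the mean single-task variance at $x_*$ from $N$ random observations. Let $\hat f_S$ be the posterior mean of $f_S(x_*)$ given the secondary data. If $j=0$, the predictor $\rho\hat f_S$ proves the claim.

Otherwise, let $\psi$ be the single-task posterior mean at $x_*$ from $j$ observations. Let $\bar\psi(f)$ be its mean over locations and noise when the true function is $f$. The map $\bar\psi$ is linear, and it is defined almost surely because $\mathbb E\psi^2\leq k(x_*,x_*)$. We have $\bar v_j=b+s$, where

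$$b=\|g(x_*)-\bar\psi(g)\|^2,\qquad s=\mathbb E\operatorname{Var}(\psi\mid g).$$

Let $\psi_T$ and $\psi_S$ be the averages of $\psi$ over all $j$-subsets of the primary and secondary data, respectively. The predictor $\psi_T+\rho(\hat f_S-\psi_S)$ has error

$$\sqrt\delta\,[g(x_*)-\bar\psi(g)]+[\bar\psi(f_T)-\psi_T]+\rho\,[f_S(x_*)-\hat f_S+\psi_S-\bar\psi(f_S)].$$

The second term has mean zero given $f_S$, $g$ and the secondary data. The first has mean zero and is independent of the third. The three terms are therefore orthogonal. Applying Hoeffding's bound conditionally on the functions, the mean squared error is at most

$$\delta b+\frac j{n_T}s+2\rho^2\Big(\bar v_{n_S}+\frac j{n_S}s\Big)\leq2\rho^2\bar v_{n_S}+3\delta\,\bar v_j.$$

Integrating over $x_*$ completes the proof. □

The reduction from $n_T$ to order $\delta n_T$ is necessary. In example (10), the learning curve tends to $\delta/(1+\delta n_T/\sigma^2)$, whereas $\epsilon_1^{\rm avg}(\sigma^2,j)=1/(1+j/\sigma^2)$.

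**Conclusions.** Sharing out the task covariance and the noise produces every lower bound of Chai's type, for any number of tasks. No monotone function of the same single-task variances does better. For two tasks on nested designs, the resulting bound is tight up to a universal constant. Under random allocation, a mixture of $M$ single-task GPs describes the multi-task GP at every test location, with an explicit relative error.

Two limitations remain. Propositions 4, 7 and 10 are proved only for two tasks. Also, the bounds of Theorem 5 need not be exact for independent tasks, so they complement the fixed-allocation bounds of Sections 3.1–3.3 rather than replace them.
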